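# A short proof of ball convergence for a class of three-step methods in Banach space

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the theorem of Argyros and George on the local convergence of a three-step Newton-type method with a general middle step. The hypotheses are theirs: Lipschitz-type conditions on the first derivative near a regular solution, an error bound for the middle step, and three scalar inequalities that fix the radius. One estimate yields the error bounds for the first and last steps, the convergence, and the uniqueness of the solution. The function bounding the middle step need not be continuous or monotone. The same argument gives a sharper error bound and a ball of convergence that is at least as large. Two examples illustrate the gain.

**Keywords** Newton-type method · Local convergence · Radius of convergence · Banach space

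**Mathematics Subject Classification** 65J15 · 47J25 · 49M15

## 1 Introduction

Let $\mathcal B_1,\mathcal B_2$ be Banach spaces, let $\Omega\subseteq\mathcal B_1$ be convex, and let $F:\Omega\to\mathcal B_2$ have a continuous Fréchet derivative. We write $U(a,r)$ for the open ball of radius $r$ about $a$, and $\bar U(a,r)$ for its closure.

A solution $\alpha^*$ of

$$F(x)=0 \tag{1.1}$$

can be approximated from a starting point $\alpha_0\in\Omega$ by the iteration

$$
\begin{aligned}
\beta_n&=\alpha_n-F'(\alpha_n)^{-1}F(\alpha_n),\\
\gamma_n&=\varphi(\alpha_n,\beta_n),\\
\alpha_{n+1}&=\gamma_n-F'(\beta_n)^{-1}F(\gamma_n),
\end{aligned}\tag{1.2}
$$

where $\varphi:\Omega\times\Omega\to\mathcal B_1$ is given. Cordero et al. [2] used this scheme to raise the order of a method $\varphi$ from $p$ to $p+2$ for sufficiently smooth finite systems. Argyros and George [1, Theorem 2.1] obtained a ball of convergence, error bounds and a uniqueness ball in Banach space, with no derivative of $F$ beyond the first. Their setting covers equations such as the following, which we adapt from [1, Example 1.1] so that it is defined for functions of either sign.

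**Example 1.1** Take $\mathcal B_1=\mathcal B_2=C[0,1]$, $\Omega=\bar U(0,1)$, $K(s,u)=\min\{s,u\}-su$ and

$$F(x)(s)=x(s)-\int_0^1K(s,u)\Big(x(u)|x(u)|^{1/2}+\tfrac12x(u)^2\Big)\,du.$$

Here $F(0)=0$ and $F'(0)=I$. Since $K\ge0$ and $\int_0^1K(s,u)\,du\le\frac18$,

$$\|F'(x)-F'(y)\|\le\tfrac18\Big(\tfrac32\|x-y\|^{1/2}+\|x-y\|\Big). \tag{1.3}$$

Equality holds when $y=0$ and $x$ is a positive constant, so $F''(0)$ does not exist.

Our purpose is to simplify the proof of the theorem in [1]. That proof has four separate parts:

- an integral identity for the Newton error;
- a triangle inequality for the last step, with a second integral formula and a majorant $v$ of the derivative to bound $F(\gamma_n)$;
- a contraction argument, which tacitly takes the resulting error function to be monotone;
- the inversion of an averaged derivative, for uniqueness.

We replace all four by one estimate for $z-F'(y)^{-1}F(z)$.

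The estimate itself is standard. For $y=z$ it underlies the local theory of Newton's method; see Wang [7] and Ferreira [3]. Its use with $y=\alpha^*$ to prove uniqueness is also known; see [7] and [4, Theorem 4.1]. The closest arguments are those of Saxena and Jaiswal [4, Theorem 5.2] and of Saxena, Jaiswal and Pardasani [5, Theorem 5.2]. The latter treats (1.2) for one particular $\varphi$. They derive such an estimate for each substep, split its integrand at $F'(\alpha^*)$, and impose a radius condition of their own to obtain a contraction.

What we add is a choice of bounds for the two parts of this splitting: the center modulus $w_0$ for one and the modulus $w$ for the other. The resulting factor is non-decreasing, and it is less than one exactly when the error function of the Newton step is. Thus the hypothesis already made on the first step supplies the contraction for the whole method, and all that is needed from $v$ is $v\ge1$.

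Section 2 contains the theorem, its proof and a comparison with the statement in [1]. Section 3 contains two examples.

## 2 Local convergence analysis

We keep the scalar functions of [1]. Let $w_0:[0,\infty)\to[0,\infty)$ be continuous and non-decreasing, with $w_0(0)=0$, and put

$$\rho_0=\sup\{t\ge0:w_0(t)<1\}. \tag{2.1}$$

Let $w,v,g_2:[0,\rho_0)\to[0,\infty)$, where $w$ and $v$ are continuous and non-decreasing, $w(0)=0$, and $g_2$ is arbitrary. Set

$$g_1(t)=\frac{\int_0^1w((1-\theta)t)\,d\theta}{1-w_0(t)},\qquad 
g_3(t)=\left(1+\frac{\int_0^1v(\theta g_2(t)t)\,d\theta}{1-w_0(g_1(t)t)}\right)g_2(t).$$

The function $g_3$ is defined wherever $g_1(t)t$ and $g_2(t)t$ are less than $\rho_0$. Let $\rho\le\rho_0$ be any positive number such that

$$g_1(t)<1,\qquad g_2(t)\le1,\qquad g_3(t)\le1\qquad\text{for }0<t<\rho. \tag{2.2}$$

These inequalities are implied by [1, (2.4)], the property of the radius on which the theorem there rests; see Remark 2.2(a). Finally, put

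$$q(t)=w_0(t)+\int_0^1w(\theta t)\,d\theta. \tag{2.3}$$

This function is non-decreasing, and $g_1(t)<1$ is just the inequality $q(t)<1$ rearranged. Hence $q<1$ on $[0,\rho)$.

**Theorem 2.1** *Let $\Omega\subseteq\mathcal B_1$ be convex, let $F:\Omega\to\mathcal B_2$ be continuously Fréchet differentiable, and let $\varphi:\Omega\times\Omega\to\mathcal B_1$. Let the scalar functions be as above, and let $0<\rho\le\rho_0$ satisfy (2.2). Suppose that $\alpha^*\in\Omega$ and, with $\Omega_0=\Omega\cap U(\alpha^*,\rho_0)$, that*

$$F(\alpha^*)=0,\qquad F'(\alpha^*)^{-1}\in L(\mathcal B_2,\mathcal B_1),\qquad \bar U(\alpha^*,\rho)\subseteq\Omega, \tag{2.4}$$

$$\|F'(\alpha^*)^{-1}(F'(x)-F'(\alpha^*))\|\le w_0(\|x-\alpha^*\|)\qquad(x\in\Omega), \tag{2.5}$$

$$\|F'(\alpha^*)^{-1}(F'(x)-F'(y))\|\le w(\|x-y\|)\qquad(x,y\in\Omega_0,\ \|x-y\|<\rho_0), \tag{2.6}$$

$$\|F'(\alpha^*)^{-1}F'(x)\|\le v(\|x-\alpha^*\|)\qquad(x\in\Omega_0). \tag{2.7}$$

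*Suppose also that*

$$\|\varphi(x,y)-\alpha^*\|\le g_2(\|x-\alpha^*\|)\,\|x-\alpha^*\| \tag{2.8}$$

*whenever $x\in U(\alpha^*,\rho)$ and $y=x-F'(x)^{-1}F(x)$ exists and lies in $\Omega$.*

*Then, for every $\alpha_0\in U(\alpha^*,\rho)$, the iterates (1.2) are well defined, stay in $U(\alpha^*,\rho)$ and converge to $\alpha^*$. With $t_n=\|\alpha_n-\alpha^*\|$, they satisfy*

$$\|\beta_n-\alpha^*\|\le g_1(t_n)t_n\le t_n<\rho, \tag{2.9}$$

$$\|\gamma_n-\alpha^*\|\le g_2(t_n)t_n\le t_n, \tag{2.10}$$

$$\|\alpha_{n+1}-\alpha^*\|\le q(t_n)g_3(t_n)t_n\le g_3(t_n)t_n\le t_n. \tag{2.11}$$

*If, in addition, $\rho^*\ge\rho$ and*

$$\int_0^1w_0(\theta\rho^*)\,d\theta<1, \tag{2.12}$$

*then $F$ has no zero other than $\alpha^*$ in $\Omega\cap\bar U(\alpha^*,\rho^*)$.*

*Proof* Replacing $F$ by $F'(\alpha^*)^{-1}F$ changes neither the iteration nor the hypotheses. After a translation we may therefore assume that $\alpha^*=0$ and $F'(0)=I$. Write $U=U(0,\rho)\subseteq\Omega_0$.

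Let $y\in U$ and $z\in\Omega$. Since $\|I-F'(y)\|\le w_0(\|y\|)<1$, the Neumann series gives an inverse of $F'(y)$ of norm at most $1/(1-w_0(\|y\|))$. Applying it to $F'(y)z-F(z)=\int_0^1(F'(y)-F'(\theta z))z\,d\theta$, we get

$$\|z-F'(y)^{-1}F(z)\|\le\frac{\|z\|}{1-w_0(\|y\|)}\int_0^1\|F'(y)-F'(\theta z)\|\,d\theta. \tag{2.13}$$

Suppose that $\alpha_n\in U$, and put $t=t_n$. For $y=z=\alpha_n$ the integrand is at most $w((1-\theta)t)$, which gives (2.9). Then (2.10) is hypothesis (2.8) together with (2.2). In particular $\beta_n,\gamma_n\in U$.

For $y=\beta_n$ and $z=\gamma_n$, by (2.5) and (2.6), the integrand is at most

$$\|F'(\beta_n)-F'(0)\|+\|F'(0)-F'(\theta\gamma_n)\|\le w_0(t)+w(\theta t),$$

and the right side has integral $q(t)$. Since $v\ge v(0)\ge\|I\|=1$ by (2.7), it follows that

$$t_{n+1}\le q(t)\,\frac{g_2(t)\,t}{1-w_0(g_1(t)t)}\le q(t)g_3(t)t\le q(t)t. \tag{2.14}$$

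This proves (2.11) and $\alpha_{n+1}\in U$. By induction all iterates exist and $t_n\le t_0$. As $q$ is non-decreasing, $t_n\le q(t_0)^nt_0\to0$.

Finally, let $z\in\Omega$ satisfy $F(z)=0$ and $\|z\|\le\rho^*$. With $y=0$, (2.13) and (2.5) give $\|z\|\le\|z\|\int_0^1w_0(\theta\rho^*)\,d\theta$. Hence $z=0$ by (2.12). $\square$

**Remark 2.2** (a) Theorem 2.1 gives every conclusion of [1, Theorem 2.1], with the same functions and radius. Two points in the printed statement need comment.

First, the right side of [1, (2.9)] contains an undefined point $y$. We read it as $\alpha^*$, as the proof in [1] does.

Second, the radius in [1] is the least of certain zeros of $g_1-1$, $g_2-1$ and $g_3-1$. The last two come from sign-change conditions called $(\mathcal C)$ and $(\mathcal H)$. It is then stated in [1, (2.4)], and used in the proof, that all $g_i<1$ on $[0,\rho)$. For $g_1$ this follows from continuity and $g_1(0)=0$. For $g_2$ and $g_3$ it has to be regarded as part of the hypotheses. For instance, take

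$$F(x)=x\ \text{ on }\mathbb R,\quad \varphi=0,\quad w_0(t)=w(t)=t,\quad v=1,\quad g_2(t)=\min\{|2-10t|,\,5/4\}.$$

The required sign changes occur to the right of $t=1/5$, but $g_2>1$ near $0$.

Nothing is lost by assuming (2.2). The inequalities $g_2\le1$ and $g_3\le1$ on $(0,\rho)$ are themselves contained in the conclusions [1, (2.13), (2.14)] for $n=0$, as $\alpha_0$ ranges over the ball. So Theorem 2.1 covers every case in which the printed theorem holds, however $(\mathcal C)$ and $(\mathcal H)$ are read.

(b) The contraction constant in [1] is $g_3(t_0)$. This is justified when $g_2$ is non-decreasing, which is not among the stated hypotheses. The constant $q(t_0)$ does not involve $g_2$, so no regularity of $g_2$ or $\varphi$ is needed here. Since $q(t)\to0$ as $t\to0$, (2.14) also shows that the convergence is superlinear.

(c) It is noted in [1, Remark 2.2(e)] that one may take $v=1+w_0$. Our proof allows $v$ to be removed altogether. Put

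$$G(t)=\frac{g_2(t)}{1-w_0(g_1(t)t)}.$$

The functions $v$ and $g_3$ entered only through $G\le g_3\le1$ in (2.14). Hence Theorem 2.1 holds without (2.7), and with $G$ in place of $g_3$, if (2.2) is replaced by

$$q(t)<1,\qquad g_2(t)+w_0(g_1(t)t)\le1\qquad\text{for }0<t<\rho. \tag{2.15}$$

Every radius allowed in Theorem 2.1 satisfies (2.15).

## 3 Numerical examples

In both examples the middle step is Traub's [6],

$$\varphi(x,y)=y-F'(x)^{-1}F(y),$$

so that (1.2) is the method studied in [5]. The values of $\varphi$ at points where $F'(x)$ is not invertible play no role. Suppose that $q<1$ on $(0,\rho)$. Apply (2.13) with $y=\alpha_n$ and $z=\beta_n$, and split the integrand as in the proof. This shows that (2.8) holds with

$$g_2(t)=\frac{q(t)g_1(t)}{1-w_0(t)}.$$

**Example 3.1** On the closed unit ball of $C[0,1]$ consider the operator of [1, Example 3.1],

$$F(x)(s)=x(s)-5\int_0^1s\,u\,x(u)^3\,du,\qquad\alpha^*=0.$$

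We have $F'(0)=I$ and $\|F'(x)-F'(y)\|\le7.5\,\|x^2-y^2\|$. As in [1], we may take $w_0(t)=7.5t$, $w(t)=15t$ and $v=2$. In terms of $\tau=7.5t<\frac12$,

$$q=2\tau,\qquad g_1=\frac{\tau}{1-\tau},\qquad g_2=\frac{2\tau^2}{(1-\tau)^2},\qquad w_0(g_1(t)t)=\frac{\tau^2}{1-\tau}.$$

The inequality $g_3\le1$ becomes $1-3\tau-4\tau^2+7\tau^3+\tau^4\ge0$. The second inequality of (2.15) becomes $(1+\tau)(1-3\tau+\tau^2)\ge0$. The largest radii allowed by (2.2) and by (2.15) are therefore, respectively,

$$\rho=0.0375\ldots\qquad\text{and}\qquad\rho=\frac{3-\sqrt5}{15}=0.0509\ldots.$$

**Example 3.2** For Example 1.1, estimate (1.3) allows $w_0(t)=w(t)=\frac18(\frac32\sqrt t+t)$ and $v=2$. For $0\le t\le1$ we have $w_0(t)\le\frac5{16}$, and

$$q(t)\le\tfrac12\sqrt t,\quad g_1(t)\le\tfrac3{11}\sqrt t,\quad g_2(t)\le\tfrac{24}{121}t,\quad g_3(t)\le\tfrac{1032}{1331}t,\quad G(t)\le\tfrac{384}{1331}t.$$

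Thus $\rho=1$ satisfies (2.2). For every $\alpha_0\in U(0,1)$, the first inequality of (2.14) gives

$$\|\alpha_{n+1}\|\le\tfrac{192}{1331}\,\|\alpha_n\|^{5/2}.$$

The bound $g_3(t_n)t_n$ of [1] gives only the exponent $2$ here, because $g_3(t)\ge g_2(t)\ge\frac5{128}t$.

## References

1. Argyros, I.K., George, S.: Ball convergence of some iterative methods for nonlinear equations in Banach space under weak conditions. RACSAM **112**, 1169–1177 (2018)
2. Cordero, A., Hueso, J.L., Martínez, E., Torregrosa, J.R.: Increasing the convergence order of an iterative method for nonlinear systems. Appl. Math. Lett. **25**, 2369–2374 (2012)
3. Ferreira, O.P.: Local convergence of Newton's method under majorant condition. arXiv:1002.4534 (2010)
4. Saxena, A., Jaiswal, J.P.: On the local convergence of two-step Newton type method in Banach spaces under generalized Lipschitz conditions. arXiv:2101.01361 (2021)
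5. Saxena, A., Jaiswal, J.P., Pardasani, K.R.: Convergence criteria of a three step scheme under generalized Lipschitz condition in Banach spaces. arXiv:2203.00240 (2022)
6. Traub, J.F.: Iterative Methods for the Solution of Equations. Prentice-Hall, Englewood Cliffs (1964)
7. Wang, X.: Convergence of Newton's method and uniqueness of the solution of equations in Banach space. IMA J. Numer. Anal. **20**, 123–134 (2000)
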